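\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{\bf Efficient Estimation of Multivariate Fractional Brownian Motion from Asynchronous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate fractional Brownian motion (mfBm) is observed at arbitrary times that may differ across components, and all its parameters are unknown. We show that maximum likelihood attains the minimax order of accuracy on every such design. Under a weak condition on the smallest spacing, it is asymptotically normal and efficient if an explicit $2\times2$ matrix diverges for each pair of components. Otherwise no consistent estimator exists. This extends the limit theory of Bibinger, Yu and Zhang from a common equidistant grid to asynchronous data, removes their restrictions on the Hurst exponents and on the asymmetry, and attains the efficiency bound. We then bound the information on correlation and asymmetry by the number $N$ of refresh times. Up to constants it lies between $Ne^{-18\sqrt L}$ and $NL$, where $L$ is the logarithm of the ratio of the time span to the smallest spacing. Neither $\sqrt L$ nor $L$ can be replaced by a term of smaller order. In particular, three refresh times can suffice for consistent estimation, while arbitrarily many synchronous observations can be useless for testing time-reversibility.
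\end{abstract}

\section{Introduction}\label{sec:1}
Fractional Brownian motion (fBm) with a small Hurst exponent has been a standard model for log volatility since Gatheral et al.\ (2018). Its multivariate version (mfBm), studied by Lavancier et al.\ (2009) and Amblard et al.\ (2013), gives each component its own Hurst exponent and links each pair through a correlation $\rho$ and an asymmetry parameter $\eta$. Amblard and Coeurjolly (2011) estimate the model by discrete filtering. Bibinger, Yu and Zhang (2025), henceforth BYZ, propose closed-form moment estimators. Their Theorems 3.1--3.3 give central limit theorems when the components share one equidistant grid, $\max(H_1,H_2)<3/4$ and $H_1+H_2\ne1$. The limit laws for $\rho$ and $\eta$ also assume time-reversibility. BYZ conjecture that maximum likelihood would be optimal and note that its theory is missing. The moment method of Dugo et al.\ (2024) for the related Ornstein--Uhlenbeck model is subject to the same conditions on the grid and the exponents.

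A common grid is a serious restriction, since assets trade at different times and markets open at different hours. Roughness makes misalignment costly. Take a time-reversible pair with $H_1=H_2=0.2$ and shift the grid of one component by half a step. Paired increments then have correlation about $0.21\rho$ instead of $\rho$. The two cross-correlations at lag one become about $0.21\rho$ and $-0.08\rho$, so the pair also appears irreversible. We therefore ask:
\begin{equation}\label{Q}\tag{\textbf{Q}}
\begin{gathered}
\text{From which observation times can the dependence between two fBms}\\
\text{be recovered, and how accurately?}
\end{gathered}
\end{equation}

We answer \eqref{Q} for arbitrary finite sets of observation times. The answer is expressed by a $2\times2$ matrix for each pair of components, which we call the cross-information. Theorem \ref{th:risk} determines the minimax order of the error of every parameter and shows that the maximum likelihood estimator (MLE) attains it, with constants that do not depend on the design. Theorem \ref{th:clt} shows that divergence of the cross-information is necessary for consistency. It is also sufficient for asymptotic normality and efficiency, provided that the smallest spacing among $n$ observations is a fraction $e^{-o(\sqrt n)}$ of their span. All Hurst exponents in $(0,1)$ are allowed, including $H_i+H_j=1$, and the process need not be time-reversible. The equidistant case confirms the conjecture of BYZ in the interior of the parameter space.

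Theorem \ref{th:refresh} relates the cross-information to the number $N$ of refresh times, the usual effective sample size for asynchronous semimartingales (Barndorff-Nielsen et al., 2011; Bibinger, 2011). Let $L$ be the logarithm of the ratio of span to smallest spacing. If $L=o(\log^2N)$, correlation and asymmetry are both estimated at the rate $N^{-1/2+o(1)}$. This threshold is sharp, even for synchronous data. Consistency for the correlation alone needs only $L=o(N)$. In the other direction, trading sessions that follow each other without overlap yield information of larger order than $N$.

For univariate equidistant data, efficient estimation is treated by Dahlhaus (1989), Cohen et al.\ (2013) and Brouste and Fukasawa (2018). Quadratic variations on irregular univariate designs are studied by B\'egyn (2005) and Loh (2015). For asynchronously observed diffusions, Hayashi and Yoshida (2005) estimate the covariation, and Ogihara and Yoshida (2014) and Ogihara (2015) develop the likelihood theory. Their analysis rests on martingale structure, which fBm lacks. The closest work we know on asynchronous fractional processes is Chiba (2017), who estimates a time lag when both Hurst exponents exceed $1/2$.

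Our main tool is a basis that diagonalizes the covariance matrix of fBm up to constant factors, for all Hurst exponents at once and on any design. It consists of the unbalanced Haar functions of Girardi and Sweldens (1997), taken in the farthest-point order used for Gaussian processes by Guinness (2018) and Sch\"afer et al.\ (2021). Diagonal preconditioning by multiscale bases is classical; see Dahmen (1996) and, for covariance operators, Harbrecht et al.\ (2021). We prove a version that needs no regularity of the design. The likelihood analysis then follows the method of Ibragimov and Has'minskii (1981).

Section \ref{sec:2} describes the model, Section \ref{sec:3} contains the estimation theory and a test for time-reversibility, and Section \ref{sec:4} studies the cross-information. Section \ref{sec:5} concludes, and the proofs are in the appendices. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. Positive constants $c,C$ may change from line to line. They depend only on the dimension $d$ and the number $\eps$ fixed in Section \ref{sec:2}, and $a\asymp b$ means $cb\le a\le Cb$.

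\section{Model, Parameter Space and Properties}\label{sec:2}
For $\alpha\in(0,2)$ and $u=(\rho,\zeta)^\top\in\R^2$, let
\[
w_{\alpha,u}(x)=\rho|x|^\alpha+\zeta\,x\,\frac{|x|^{\alpha-1}-1}{\alpha-1},\qquad w_{\alpha,u}(0)=0,
\]
where the fraction is $\log|x|$ if $\alpha=1$. An mfBm $(B^{(1)},\dots,B^{(d)})^\top$ is a centered Gaussian process with
\begin{equation}\label{cov}
\cov\big(B^{(i)}_t,B^{(j)}_{t'}\big)=\frac{\sigma_i\sigma_j}{2}\big(w(-t)+w(t')-w(t'-t)\big),\qquad w=w_{H_i+H_j,u_{ij}}.
\end{equation}
Here $H_j\in(0,1)$, $\sigma_j>0$, $u_{ij}=(\rho_{ij},\zeta_{ij})^\top$, $u_{ji}=(\rho_{ij},-\zeta_{ij})^\top$ and $u_{jj}=(1,0)^\top$. In the notation of BYZ,
\[
\zeta_{ij}=(1-H_i-H_j)\,\eta_{ij}\quad\text{if }H_i+H_j\ne1,\qquad \zeta_{ij}=\tilde\eta_{ij}\quad\text{if }H_i+H_j=1.
\]
Their two covariance formulas are thus parts of one smooth family. The process is time-reversible exactly when all $\zeta_{ij}$ vanish.

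Define the Hermitian matrix $\Omega$ by $\Omega_{ij}=\omega(H_i+H_j,u_{ij})$, where
\[
\omega(\alpha,u)=\Gamma(\alpha+1)\Big(\rho\sin\frac{\pi\alpha}2+\mathrm i\,\zeta\,\frac{\cos(\pi\alpha/2)}{1-\alpha}\Big),
\]
extended continuously to $\alpha=1$. The process exists if and only if $\Omega$ is positive semi-definite (Amblard et al., 2013). We work in the interior of this set. For a time-reversible pair, this means $|\rho|<\rho_{max}(H_1,H_2)$, with the maximal correlation discussed by BYZ.

The parameter is $\theta=\big((H_j)_j,(\log\sigma_j)_j,(u_{ij})_{i<j}\big)\in\R^p$, with $p=d(d+1)$. Fix a small $\eps>0$ and put
\[
\Theta_\eps=\big\{\theta:\ \eps\le H_j\le1-\eps\text{ for all }j,\ \ \lambda_{\min}(\Omega)\ge\eps\big\}.
\]
Every interior parameter belongs to $\Theta_{2\eps}$ for some $\eps$. On $\Theta_\eps$ the scales $\sigma_j$ are unrestricted, and the $u_{ij}$ are bounded because $|\Omega_{ij}|\le2$.

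\section{Statistics for Asynchronously Observed mfBm}\label{sec:3}
\subsection{Observation model}
Component $j$ is observed on a finite set $T_j\subset\R$ of $n_j+1$ points, and the data are its $n_j$ increments. No relation between $T_1,\dots,T_d$ is assumed, and the time span need not be fixed. Random times independent of the process are covered by conditioning. Put
\[
R_j=\frac{\max T_j-\min T_j}{\min\{|t-t'|:t,t'\in T_j,\ t\ne t'\}},\qquad L_j=1+\log R_j .
\]

The marginal accuracy depends on the scales present in $T_j$. Enumerate $T_j$ as $t_{j0},\dots,t_{jn_j}$, where $t_{j0}=\min T_j$ and each later point is farthest from the set of its predecessors. Ties are broken arbitrarily. Let $\ell_{jk}$ be the distance of $t_{jk}$ from that set. It decreases from the span $\ell_{j1}$ to the smallest spacing $\ell_{jn_j}$. Set
\[
\mu_j=\frac1{n_j}\sum_{k=1}^{n_j}\log\ell_{jk},\qquad S_j=\sum_{k=1}^{n_j}(\log\ell_{jk}-\mu_j)^2 .
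\]

The accuracy for a pair depends on the relative position of $T_i$ and $T_j$. For unit scales, let $K_j$ be the covariance matrix of the increments of component $j$. Let $K_{ij}(u)$ be the cross-covariance matrix of the increments of components $i$ and $j$, computed from \eqref{cov} with $u_{ij}=u$. It is linear in $u\in\R^2$. The \emph{cross-information} is the symmetric $2\times2$ matrix $J_{ij}$ given by
\begin{equation}\label{J}
u^\top J_{ij}u=\tr\big(K_i^{-1}K_{ij}(u)K_j^{-1}K_{ij}(u)^\top\big).
\end{equation}
It depends only on $T_i,T_j,H_i,H_j$, and equals the Fisher information for $u_{ij}$ when the components are independent.

\subsection{Estimation method and finite-sample risk}
Let $\hat\theta$ be a measurable maximizer over $\Theta_\eps$ of the exact Gaussian likelihood of all increments, and let $\I(\theta)$ be the Fisher information matrix of the sample. Write vectors in $\R^p$ as $x=(h,v,z)$, in the order of the coordinates of $\theta$. Define a symmetric matrix $M_\theta$ by
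\begin{equation}\label{M}
x^\top M_\theta x=\sum_{j=1}^d\big\{S_jh_j^2+n_j(v_j+\mu_jh_j)^2\big\}+\sum_{i<j}z_{ij}^\top(\Id+J_{ij})z_{ij}.
\end{equation}

\begin{theo}\label{th:risk}
There is $n_0=n_0(d,\eps)$ such that, for every design with $\min_jn_j\ge n_0$, we have $S_j\ge cn_j$ and the following statements hold.
\begin{enumerate}
\item[(a)] For all $\theta\in\Theta_\eps$, the MLE exists almost surely and
\[
\P_\theta\big(|M_\theta^{1/2}(\hat\theta-\theta)|\ge r\big)\le Ce^{-cr},\qquad r>0.
\]
In particular, $\E_\theta[(a^\top\hat\theta-a^\top\theta)^2]\le C\,a^\top M_\theta^{-1}a$ for all $a\in\R^p$.
\item[(b)] For all $\theta\in\Theta_{2\eps}$ and $a\in\R^p$, there is $\theta'\in\Theta_\eps$ with $|M_\theta^{1/2}(\theta'-\theta)|\le1$ such that every estimator $\tilde\theta$ satisfies
\[
\max_{\vartheta\in\{\theta,\theta'\}}\E_\vartheta\big[(a^\top\tilde\theta-a^\top\vartheta)^2\big]\ge c\,a^\top M_\theta^{-1}a .
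\]
\end{enumerate}
\end{theo}

\begin{remark}
The optimal mean squared errors are therefore of order
\[
S_j^{-1}\ \text{for }H_j,\qquad n_j^{-1}+\mu_j^2S_j^{-1}\ \text{for }\log\sigma_j,\qquad(\Id+J_{ij})^{-1}\ \text{for }(\rho_{ij},\zeta_{ij}).
\]
A third component does not improve the order for a given pair, however densely it is observed.
\end{remark}

\subsection{Asymptotic properties of the MLE and test for time-reversibility}
All limits are taken along a sequence of designs, whose index is suppressed. We assume
\begin{equation}\label{spacing}
L_j=o(\sqrt{n_j}),\qquad j=1,\dots,d.
\end{equation}
Since $L_j\ge1$, this implies $n_j\to\infty$. The sample sizes may grow at unrelated rates.

\begin{theo}\label{th:clt}
Let $\theta\in\Theta_{2\eps}$ and assume \eqref{spacing}.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{diverge}
\lambda_{\min}(J_{ij})\to\infty\qquad\text{for all }i<j .
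\end{equation}
Put $\I=\I(\theta)$ and $\theta_y=\theta+\I^{-1/2}y$, and let $U$ be the score multiplied by $\I^{-1/2}$. Under $\P_\theta$, for every bounded sequence $y$,
\begin{equation}\label{lan}
\log\frac{d\P_{\theta_y}}{d\P_\theta}=y^\top U-\frac{|y|^2}2+o_\P(1),
\end{equation}
and, with convergence of all moments,
\begin{equation}\label{clt}
\I^{1/2}(\hat\theta-\theta)=U+o_\P(1)\stackrel d\to\mathcal N(0,\Id).
\end{equation}
Moreover, $\I^{-1/2}\I(\hat\theta)\I^{-1/2}\stackrel p\to\Id$. For every $a\ne0$ and every sequence of estimators $\tilde\theta$,
\begin{equation}\label{minimax}
\lim_{r\to\infty}\liminf\sup_{|y|\le r}\frac{\E_{\theta_y}[(a^\top\tilde\theta-a^\top\theta_y)^2]}{a^\top\I^{-1}a}\ge1,
\end{equation}
with equality for $\hat\theta$.
\item[(b)] If \eqref{diverge} fails for a pair $(i,j)$, no estimator of $(\rho_{ij},\zeta_{ij})$ is consistent at all points of a neighborhood of $\theta$.
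\end{enumerate}
\end{theo}

\begin{remark}
On the grid $T_j=\{0,1/n,\dots,1\}$ we have $1/(3k)\le\ell_{jk}\le1/k$; see Lemma \ref{lem:spread}. Hence $S_j\asymp n$ and $\mu_j=-\log n+O(1)$. Both eigenvalues of $J_{ij}$ are of order $n$ by Proposition \ref{pr:regular}. Theorem \ref{th:clt} thus gives the rates of Theorems 3.1--3.3 of BYZ, namely $\sqrt n/\log n$ for the scales and $\sqrt n$ otherwise, with the smallest possible asymptotic variances. The term $v_j+\mu_jh_j$ in \eqref{M} corresponds to the non-diagonal rate matrix of Brouste and Fukasawa (2018). On any design, if $\alpha=H_i+H_j\ne1$, the limit law for $\eta=\zeta/(1-\alpha)$ follows from $(1-\hat\alpha)(\hat\eta-\eta)=\hat\zeta-\zeta+\eta(\hat\alpha-\alpha)$.
\end{remark}

The theorem yields a joint test of time-reversibility. Let $\boldsymbol\zeta=(\zeta_{ij})_{i<j}$, and let $V(\theta)$ be the corresponding block of $\I(\theta)^{-1}$.

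\begin{cor}\label{cor:test}
Under the conditions of Theorem \ref{th:clt}(a), the statistic $\hat{\boldsymbol\zeta}^\top V(\hat\theta)^{-1}\hat{\boldsymbol\zeta}$ converges in distribution to $\chi^2_{d(d-1)/2}$ if the process is time-reversible. Otherwise it tends to infinity in probability.
\end{cor}

\section{Cross-Information and Refresh Times}\label{sec:4}
It remains to read condition \eqref{diverge} off the observation times. We consider one pair with $H_1,H_2\in[\eps,1-\eps]$ and write
\[
J=J_{12},\qquad\alpha=H_1+H_2,\qquad R=\min(R_1,R_2),\qquad L=1+\log R.
\]
The diagonal entries of $J$ are $J_{\rho\rho}$ and $J_{\zeta\zeta}$.

\subsection{Bounds for arbitrary designs}
The first refresh time is the first instant by which both components have been observed. Each further one is the first instant by which both have been observed again. Their number $N=N_{12}$ is the largest number of disjoint intervals, single points included, that each meet both $T_1$ and $T_2$.

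\begin{theo}\label{th:refresh}
For all designs $T_1,T_2$,
\begin{align}
\lambda_{\max}(J)&\le C\min\big\{n_1,\ n_2,\ N\big(1+\log_+(R/N)\big)\big\},\label{upper}\\
1+\lambda_{\min}(J)&\ge cN\exp\big(-18\sqrt L\big),\label{lower}\\
1+J_{\rho\rho}&\ge cN/L.\label{lowerrho}
\end{align}
\end{theo}

These bounds give conditions that can be checked without knowing the parameters.

\begin{cor}\label{cor:refresh}
Let $\theta\in\Theta_{2\eps}$ and $N_{ij}\to\infty$ for all $i<j$.
\begin{enumerate}
\item[(a)] If $\max(L_i,L_j)=o(\log^2N_{ij})$ for all $i<j$, Theorem \ref{th:clt}(a) applies. The asymptotic standard errors of $\hat\rho_{ij}$ and $\hat\zeta_{ij}$ are $N_{ij}^{-1/2+o(1)}$.
\item[(b)] If $\min(L_i,L_j)=o(N_{ij})$ for a pair $(i,j)$, then $\hat\rho_{ij}$ is consistent.
\end{enumerate}
\end{cor}

\subsection{Specific designs and sharpness}
For the standard sampling schemes, the less frequently observed component determines the accuracy.

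\begin{prop}\label{pr:regular}
Let $\nu=\min(\nu_1,\nu_2)\to\infty$. If $T_j=[0,1]\cap(o_j+\nu_j^{-1}\Z)$ with arbitrary offsets $o_j$, then eventually $\lambda_{\min}(J)\asymp\lambda_{\max}(J)\asymp\nu$, and \eqref{spacing} holds. The same is true in probability for independent Poisson processes on $[0,1]$ with intensities $\nu_j$.
\end{prop}

Next, let one market open when the other closes. There are $b\ge2$ days and $m\ge8$ increments per session:
\begin{equation}\label{sessions}
T_1=m^{-1}\Z\cap\bigcup_{r=0}^{b-1}[2r,2r+1],\qquad T_2=T_1+1 .
\end{equation}

\begin{prop}\label{pr:sessions}
For the design \eqref{sessions}, $N=2b-1$ and
\[
cN\log m\,\big((\alpha-1)^2\rho^2+\zeta^2\big)\le u^\top Ju\le CN\log m\,|u|^2,\qquad u=(\rho,\zeta)^\top.
\]
If $\alpha=1$, then $J_{\rho\rho}\le CN$.
\end{prop}

The logarithm in \eqref{upper} is therefore attained. If $\alpha\ne1$, two days of data, with three refresh times, give asymptotically normal estimators of $\rho$ and $\zeta$ at the rate $(\log m)^{-1/2}$. Each time scale around a change of session contributes a fixed amount of information. For correlated Brownian motions this gain is absent, and consistent estimation of $\rho$ requires more and more days.

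The last result shows that some condition on $L$ is needed.

\begin{prop}\label{pr:sharp}
\begin{enumerate}
\item[(a)] There are synchronous designs $T_1=T_2$ with $N\to\infty$, $L\asymp\log^2N$ and $J_{\zeta\zeta}\to0$. For a bivariate fBm on these designs, the laws of the data under two parameters in $\Theta_\eps$ that differ only in $\zeta$ have total variation distance tending to zero.
\item[(b)] There are designs with $N\to\infty$, $L\asymp N\log N$ and $J\to0$.
\end{enumerate}
\end{prop}

By part (a), the exponent in \eqref{lower} cannot be replaced by $o(\sqrt L)$, and $o(\log^2N)$ in Corollary \ref{cor:refresh}(a) cannot be replaced by $O(\log^2N)$. On these designs the correlation is estimated consistently, but no test of time-reversibility has asymptotic power above its size. By part (b), the condition in Corollary \ref{cor:refresh}(b) is sharp up to a logarithm.

\section{Conclusion}\label{sec:5}
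Maximum likelihood is rate-optimal for mfBm on arbitrary asynchronous designs. Under the spacing condition \eqref{spacing}, it is efficient whenever consistent estimation is possible. The cross-information decides this possibility, and the number of refresh times determines it up to a factor $N^{o(1)}$ in the range $L=o(\log^2N)$.

The moment estimators of BYZ keep two advantages on a common grid. They have a closed form, whereas the MLE requires numerical maximization over a chosen set $\Theta_\eps$. They also apply when $\Omega$ is singular, a case we exclude. Efficient estimation on that boundary, measurement errors and observation times that depend on the process are not treated here.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{The Covariance Matrix on an Arbitrary Design}
\subsection{Spectral form}
For real step functions $f,g$ with compact support, put
\[
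\gamma_{\alpha,u}(f,g)=-\frac12\iint w_{\alpha,u}(t'-t)\,df(t)\,dg(t').
\]
By \eqref{cov}, $\cov(\int f\,dB^{(i)},\int g\,dB^{(j)})=\sigma_i\sigma_j\gamma_{H_i+H_j,u_{ij}}(f,g)$. With $\hat f(\lambda)=\int f(t)e^{-\mathrm i\lambda t}dt$,
\begin{equation}\label{spec}
\gamma_{\alpha,u}(f,g)=\frac1\pi\operatorname{Re}\Big(\omega(\alpha,u)\int_0^\infty\overline{\hat f(\lambda)}\,\hat g(\lambda)\lambda^{1-\alpha}d\lambda\Big).
\end{equation}
Indeed, $\overline{\hat f}\hat g=\lambda^{-2}\iint e^{-\mathrm i\lambda(t'-t)}df(t)dg(t')$, and $df\otimes dg$ annihilates affine functions of $t'-t$. For $\alpha<1$, formula \eqref{spec} then follows from
\[
\int_0^\infty\frac{1-e^{-\mathrm i\lambda x}}{\lambda^{1+\alpha}}d\lambda=\frac{\pi|x|^\alpha}{2\Gamma(\alpha+1)}\Big(\frac1{\sin(\pi\alpha/2)}+\frac{\mathrm i\sign x}{\cos(\pi\alpha/2)}\Big).
\]
Both sides of \eqref{spec} are analytic in $\alpha\in(0,2)$, so it holds throughout.

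Let $\|f\|_s^2=\pi^{-1}\int_0^\infty|\hat f|^2\lambda^{2s}d\lambda$, so that $\|f\|_0$ is the $L^2$ norm. Put $s_j=1/2-H_j$. Below, $s$ ranges over a compact subset of $(-1/2,1/2)$ that depends only on $\eps$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\gamma_{\alpha,u}(f,g)|\le C|u|\,\|f\|_s\|g\|_{s'}\qquad\text{if }s+s'=1-\alpha .
\end{equation}
Let $\mathcal V_j$ be the span of the indicators of the gaps between neighboring points of $T_j$. By \eqref{spec}, $\gamma_{2H_j,u_{jj}}(f,f)=\Omega_{jj}\|f\|_{s_j}^2$. Hence $\Omega_{ii}\Omega_{jj}\,u^\top J_{ij}u$ is the squared Hilbert--Schmidt norm of $\gamma_{H_i+H_j,u}$ on $(\mathcal V_i,\|\cdot\|_{s_i})\times(\mathcal V_j,\|\cdot\|_{s_j})$.

\subsection{A basis for all Hurst exponents}
\begin{lem}\label{lem:scales}
For finitely many $m\in\Z$, let $f_m$ be a finite sum of step functions supported in non-overlapping intervals. Suppose that each summand $f$ has integral zero, has jumps at least $2^m$ apart, and satisfies $\|f\|_{L^1}^2\le16\cdot2^m\|f\|_0^2$. Then
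\[
\Big\|\sum_mf_m\Big\|_s^2\le C\sum_m2^{-2ms}\|f_m\|_0^2 .
\]
\end{lem}
\begin{proof}
Let $f$ be a summand of $f_m$ and $F$ its compactly supported primitive. For $x>0$,
\[
\|f(\cdot+x)-f\|_0^2\le4x2^{-m}\|f\|_0^2,\qquad\|F(\cdot+x)-F\|_0^2\le x\|f\|_{L^1}^2\le16x2^m\|f\|_0^2 .
\]
The first bound is trivial for $x>2^m$. For $x\le2^m$, its left side is $x$ times the sum of the squared jumps. The second bound is Young's inequality. At almost every point, at most two summands contribute to these differences, so both bounds hold for $f_m$ with an extra factor $2$.

Take $x=2^k$. On the band $[2^{-k},2^{1-k})$ we have $|e^{\mathrm i\lambda x}-1|\ge2\sin(1/2)$. Plancherel's theorem, applied to both bounds, gives
\[
\int_{2^{-k}}^{2^{1-k}}|\hat f_m|^2d\lambda\le C2^{-|k-m|}\|f_m\|_0^2 .
\]
Consequently,
\[
\Big\|\sum_mf_m\Big\|_s^2\le C\sum_{k\in\Z}\Big(\sum_m2^{-(1/2-|s|)|k-m|}\,2^{-ms}\|f_m\|_0\Big)^2,
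\]
and Young's inequality for sequences finishes the proof.
\end{proof}

A \emph{tent} with nodes $a<t<b$ is the continuous function $F$ that vanishes outside $(a,b)$, equals $1$ at $t$, and is affine on $[a,t]$ and $[t,b]$. Put $\ell(F)=\min(t-a,b-t)$. Then $\|F'\|_{L^1}=2$ and $1\le\ell(F)\|F'\|_0^2\le2$. Grouping tents by $\ell(F)\in[2^m,2^{m+1})$, Lemma \ref{lem:scales} shows that tents with non-overlapping supports satisfy
\begin{equation}\label{bessel}
\Big\|\sum_ra_r\,\ell(F_r)^{s+1/2}F_r'\Big\|_s^2\le C\sum_ra_r^2 .
\end{equation}

Fix a component and drop its index. Let $\psi_1=\ell_1^{-1/2}\mathbf 1_{[t_0,t_1]}$. For $k\ge2$, let $F_k$ be the tent whose nodes are $t_k$ and its two neighbors among $t_0,\dots,t_{k-1}$. Then $\ell(F_k)=\ell_k$. Put $\psi_k=F_k'/\|F_k'\|_0$. This function has integral zero, and all earlier ones are constant on its support. Thus $\psi_1,\dots,\psi_n$ is an $L^2$-orthonormal basis of $\mathcal V$.

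\emph{Level} $m$ consists of the indices $k\ge2$ with $2^m\le\ell_k<2^{m+1}$. If $k_0$ is its first index, we call the gaps of $\{t_0,\dots,t_{k_0-1}\}$ its \emph{coarse gaps}. Each tent of the level is supported in one coarse gap. The points of the level are at least $2^m$ apart, and their distance from the nearer endpoint of the coarse gap lies in $[2^m,2^{m+1})$. In particular, a coarse gap contains at most two of them.

\begin{lem}\label{lem:basis}
For every design and all $a\in\R^n$, $\ \|\sum_ka_k\ell_k^s\psi_k\|_s\asymp|a|$.
\end{lem}
\begin{proof}
Let $f$ be a combination of the functions of level $m$ supported in one coarse gap $I$. Its jumps are at least $2^m$ apart. It is constant on $I$ outside the set $I'$ of points within $2^{m+1}$ of an endpoint. Since it has integral zero,
\[
\|f\|_{L^1}\le2\|f\|_{L^1(I')}\le4\cdot2^{m/2}\|f\|_0 .
\]
Lemma \ref{lem:scales} and the scaling bound $\|\psi_1\|_s\le C\ell_1^{-s}$ give the upper estimate. Using that estimate at $-s$, we obtain
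\[
|a|^2=\Big\langle\sum_ka_k\ell_k^s\psi_k,\sum_ka_k\ell_k^{-s}\psi_k\Big\rangle_{L^2}\le C|a|\,\Big\|\sum_ka_k\ell_k^s\psi_k\Big\|_s .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:spread}
We have $\ell_k\le\ell_1/k$, and $\ell_k/\ell_{k'}\ge k'/(3k)$ for $k\le k'$. Let $b>0$, $c_b=e^{-2b}/12$ and $n\ge1/c_b$. For all $v,h\in\R$, at least $c_bn$ indices satisfy $|v+h\log\ell_k|\ge b|h|$. In particular, $S\ge c_1n$ for $n\ge1/c_1$.
\end{lem}
\begin{proof}
The points $t_0,\dots,t_{k'}$ are $\ell_{k'}$-separated, which gives the first claim. They lie within $\ell_k$ of $\{t_0,\dots,t_{k-1}\}$, so $k'\le k(2\ell_k/\ell_{k'}+1)\le3k\ell_k/\ell_{k'}$. For $k\le2c_bn$ and $k'\ge n/2$, it follows that $\log\ell_k-\log\ell_{k'}\ge2b$. An open interval of length $2b$ therefore misses all values $\log\ell_k$ of one of these two groups. Each group has at least $c_bn$ members.
\end{proof}

\subsection{The distance between two parameter values}
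The variables $\int\psi_{jk}\,dB^{(j)}$ are an invertible linear transformation of the data that does not involve $\theta$. Their covariance matrix is
\[
\Sigma_\theta=D_\theta G_\theta D_\theta,\qquad D_\theta=\diag\big(\sigma_j\ell_{jk}^{H_j-1/2}\big)_{j,k},
\]
where $G_\theta$ has the blocks $G_{ij}(H;u_{ij})$ defined by
\[
G_{ij}(H;u)_{kl}=\ell_{ik}^{s_i}\ell_{jl}^{s_j}\,\gamma_{H_i+H_j,u}(\psi_{ik},\psi_{jl}).
\]

\begin{lem}\label{lem:G}
For $\theta\in\Theta_\eps$, the eigenvalues of $G_\theta$ lie in $[c,C]$. For $H\in[\eps,1-\eps]^d$ and $u\in\R^2$, we have $\|G_{ij}(H;u)\|_F^2\asymp u^\top J_{ij}u$ when $i<j$. For all $i,j$, the matrix $G_{ij}(H;u)$ and its derivatives in $H$ of order at most two have operator norm at most $C|u|$.
\end{lem}
\begin{proof}
Define $\Psi_j(s):\mathbb C^{n_j}\to L^2(0,\infty)$ by $\Psi_j(s)a=\pi^{-1/2}\sum_ka_k(\ell_{jk}\lambda)^s\hat\psi_{jk}$. By \eqref{spec}, $G_{ij}(H;u)$ is the entrywise real part of $\omega(H_i+H_j,u)\Psi_i(s_i)^*\Psi_j(s_j)$. For real $a=(a_1,\dots,a_d)$ and $\phi=(\Psi_j(s_j)a_j)_j$, this gives $a^\top G_\theta a=\int_0^\infty\phi^*\Omega\phi\,d\lambda$. The eigenvalues of $\Omega$ lie in $[\eps,2d]$, so Lemma \ref{lem:basis} proves the first claim. The second follows from that lemma and the Hilbert--Schmidt description of $J_{ij}$.

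The map $s\mapsto\Psi_j(s)$ is holomorphic on $|\operatorname{Re}s|<1/2$. An imaginary part of $s$ only introduces unimodular factors in $k$ and in $\lambda$. By Lemma \ref{lem:basis}, $\Psi_j$ is thus bounded on every narrower strip, uniformly over designs. Cauchy's estimate bounds its derivatives. Since $\omega$ is smooth in $\alpha$ and linear in $u$, the last claim follows.
\end{proof}

For $x=(h,v,z)$, put $A_x=\diag(v_j+h_j\log\ell_{jk})_{j,k}$, so that $D_{\theta+x}=D_\theta e^{A_x}$. Let $G^z(H)$ be the symmetric matrix with zero diagonal blocks and blocks $G_{ij}(H;z_{ij})$ for $i<j$. Define
\[
Q_\theta(x)=\|A_x\|_F^2+\sum_{i<j}z_{ij}^\top J_{ij}z_{ij}\ \asymp\ \|A_x\|_F^2+\|G^z(H)\|_F^2 .
\]
Then $x^\top M_\theta x=Q_\theta(x)+|z|^2$. From now on, $\min_jn_j\ge n_0$ for a large $n_0(d,\eps)$. Lemma \ref{lem:spread} gives
\begin{equation}\label{hsmall}
(|h_i|+|h_j|)\sqrt{\min(n_i,n_j)}\le C\|A_x\|_F .
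\end{equation}
Block $(i,j)$ depends on $H$ only through $H_i,H_j$, and any matrix of its size has rank at most $\min(n_i,n_j)$. Lemma \ref{lem:G} and \eqref{hsmall} therefore imply, for $H,H+h\in[\eps,1-\eps]^d$,
\begin{equation}\label{pert}
\|G_{ij}(H+h;u)-G_{ij}(H;u)\|_F\le C|u|\,\|A_x\|_F .
\end{equation}

For positive definite matrices, let $\delta(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_F$. This is the geodesic distance for the length element $\|P^{-1/2}\,dP\,P^{-1/2}\|_F$, and it is invariant under congruence (Bhatia, 2007, Section 6.1). If both spectra lie in $[c,C]$, then $\delta(P,P')\asymp\|P-P'\|_F$.

\begin{lem}\label{lem:dist}
If $\theta,\theta+x\in\Theta_\eps$, then $\delta(\Sigma_\theta,\Sigma_{\theta+x})^2\asymp Q_\theta(x)$. Moreover, $x^\top\I(\theta)x\asymp Q_\theta(x)$ for all $x\in\R^p$.
\end{lem}
\begin{proof}
Write $\Sigma,G$ for the matrices at $\theta$ and $\Sigma',G'$ for those at $\theta+x$. Put $A=A_x$ and $\delta=\delta(\Sigma,\Sigma')=\delta(G,e^AG'e^A)$. The path $t\mapsto e^{tA}G'e^{tA}$ has constant speed $\|G'^{-1/2}(AG'+G'A)G'^{-1/2}\|_F\le C\|A\|_F$. Together with \eqref{pert}, this yields
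\[
|\delta-\delta(G,G')|\le C\|A\|_F,\qquad\|G'-G-G^z(H)\|_F\le C\|A\|_F .
\]
Hence $\delta^2\le CQ_\theta(x)$ and $\|G^z(H)\|_F\le C(\delta+\|A\|_F)$. It remains to show $\|A\|_F\le C\delta$.

For a coordinate $r=(j,k)$, put $b_r=\log(\Sigma'_{rr}/\Sigma_{rr})$ and $\xi_r=\Sigma^{1/2}e_r/\sqrt{\Sigma_{rr}}$. The $\xi_r$ are unit vectors. Their Gram matrix is the correlation matrix of $G$, whose operator norm is at most $C$. With $X=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$, Jensen's inequality gives $b_r=\log(\xi_r^\top e^X\xi_r)\ge\xi_r^\top X\xi_r$. Therefore
\[
\sum_{r:\,b_r<0}b_r^2\le\sum_{r,r'}(\xi_r^\top X\xi_{r'})^2\le C\|X\|_F^2=C\delta^2 .
\]
Exchanging $\Sigma$ and $\Sigma'$ treats the positive $b_r$, so $\sum_rb_r^2\le C\delta^2$.

The diagonal entries of block $j$ of $G$ depend only on $H_j$. By Lemma \ref{lem:G}, $|b_{jk}-2(v_j+h_j\log\ell_{jk})|\le C_1|h_j|$ for some $C_1=C_1(d,\eps)$. Lemma \ref{lem:spread} with $b=C_1$ shows that $|b_{jk}|\ge C_1|h_j|$ for at least $cn_j$ indices $k$. Thus $n_jh_j^2\le C\delta^2$, and then $\|A\|_F\le C\delta$.

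Finally, $x^\top\I(\theta)x=\lim_{t\to0}\delta(\Sigma_\theta,\Sigma_{\theta+tx})^2/(2t^2)$. The second claim follows from the first, applied on $\Theta_{\eps/2}$.
\end{proof}

Let $e^{\beta_r}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, so that $\delta^2=\sum_r\beta_r^2$. The Hellinger affinity of the two Gaussian laws is $\prod_r\cosh(\beta_r/2)^{-1/2}$. Since $c\beta_r^2/\max(1,\delta)\le\log\cosh(\beta_r/2)\le\beta_r^2/8$,
\begin{equation}\label{aff}
e^{-\delta^2/16}\le\int\sqrt{d\P_\theta\,d\P_{\theta+x}}\le e^{-c\min(\delta,\delta^2)} .
\end{equation}
The two error probabilities of any test sum to at least half the squared affinity. By Lemma \ref{lem:dist}, for a test between $\theta$ and $\theta+x$ this sum is at least
\begin{equation}\label{test}
\tfrac12\exp\big(-CQ_\theta(x)\big).
\end{equation}

\section{Proof of Theoretical Results}
\subsection{Proof of Theorem \ref{th:risk}}
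The bound on $S_j$ is in Lemma \ref{lem:spread}. For (a), let $Z(y)=d\P_{\theta+x}/d\P_\theta$ with $x=M_\theta^{-1/2}y$. Partition $\R^p$ into cubes of a small side length that depends only on $d$ and $\eps$. Keep the cubes that contain some $y$ with $\theta+x\in\Theta_\eps$. Since $|h|+|z|\le C|y|$, these cubes are mapped into $\Theta_{\eps/2}$, and we use the preceding lemmas on that set.

On these cubes $z$ is bounded, so $Q_\theta(x)\ge|y|^2-C$. Lemma \ref{lem:dist} and \eqref{aff} give
\[
\E_\theta Z(y)^{1/2}\le Ce^{-c|y|}.
\]
Let $x'=M_\theta^{-1/2}e$ for a unit vector $e$. Under $\P_{\theta+x}$, the score $e^\top\nabla\log Z(y)$ is a centered Gaussian quadratic form. By Lemma \ref{lem:dist} and \eqref{pert}, its variance is at most
\[
CQ_{\theta+x}(x')\le C\big(Q_\theta(x')+|z'|^2\|A_x\|_F^2\big)\le C(1+|y|^2).
\]
All moments of such forms are controlled by the variance. With $k=p+1$, H\"older's inequality yields
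\[
\E_\theta\big[Z^{1/2}|\nabla\log Z|^k\big]\le\big(\E_\theta Z^{1/2}\big)^{1/3}\big(\E_{\theta+x}|\nabla\log Z|^{3k}\big)^{1/3}\le Ce^{-c|y|}.
\]
For a cube $\mathcal C$ with center $y_0$, we conclude that
\begin{equation}\label{sobolev}
\E_\theta\big\|Z^{1/(2k)}\big\|_{W^{1,k}(\mathcal C)}^k\le Ce^{-c|y_0|}.
\end{equation}
Because $k>p$, Morrey's inequality gives $\E_\theta\sup_{\mathcal C}Z^{1/2}\le Ce^{-c|y_0|}$. Summing over the cubes, the probability that $Z(y)\ge1$ for some admissible $y$ with $|y|\ge r$ is at most $Ce^{-cr}$. Since $Z(0)=1$, $Z$ is continuous and $\Theta_\eps$ is closed, this proves existence and the tail bound.

For (b), let $a\ne0$ and $x=bM_\theta^{-1}a/(a^\top M_\theta^{-1}a)^{1/2}$. Choose $b=b(d,\eps)\le1$ so small that $\theta'=\theta+x\in\Theta_\eps$. Then $Q_\theta(x)\le x^\top M_\theta x=b^2$ and $(a^\top x)^2=b^2a^\top M_\theta^{-1}a$. By \eqref{test}, under one of the two parameters the error of $a^\top\tilde\theta$ is at least $|a^\top x|/2$ with probability at least $c$.\hfill$\square$

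\subsection{Proof of Theorem \ref{th:clt} and Corollary \ref{cor:test}}
\emph{Likelihood expansion.} Under \eqref{diverge}, Lemma \ref{lem:dist} shows that $\I\asymp M_\theta$ eventually, as quadratic forms. Let $x=\I^{-1/2}y$ with $y$ bounded, and write $A=A_x$, $G=G_\theta$ and $G'=G_{\theta+x}$. Then $\|A\|_F=O(1)$, $h\to0$ and $z\to0$. By \eqref{spacing},
\[
\|A\|_{op}\le\max_j\big(|v_j+\mu_jh_j|+L_j|h_j|\big)=O\big(\max_jL_j/\sqrt{n_j}\big)\to0 .
\]
The derivative of $D_\theta^{-1}\Sigma_{\theta+tx}D_\theta^{-1}$ at $t=0$ is
\begin{equation}\label{Gdot}
\dot G_\theta[x]=A_xG_\theta+G_\theta A_x+\sum_jh_j\partial_{H_j}G_\theta+G^z(H).
\end{equation}
Put $E=G^{-1/2}\dot G_\theta[x]G^{-1/2}$. Then $\|E\|_F^2=2x^\top\I x=2|y|^2$, and $\|E\|_{op}\to0$ by Lemma \ref{lem:G}. Taylor's formula, applied to each block, together with Lemma \ref{lem:G} and \eqref{hsmall}, gives
\[
\Big\|G'-G-\sum_jh_j\partial_{H_j}G-G^z(H)\Big\|_F\le C\|A\|_F(|h|+|z|)\to0 .
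\]
Also $\|G'-G\|_F=O(1)$, so
\[
\|e^AG'e^A-G'-AG-GA\|_F\le C\|A\|_{op}\big(\|A\|_F+\|G'-G\|_F\big)\to0 .
\]
Thus $G^{-1/2}e^AG'e^AG^{-1/2}=\Id+\tilde E$ with $\|\tilde E-E\|_F\to0$. Let $\xi$ be the transformed data multiplied by $G^{-1/2}D_\theta^{-1}$, a standard normal vector under $\P_\theta$. The log-likelihood ratio is
\[
\tfrac12\xi^\top\tilde E(\Id+\tilde E)^{-1}\xi-\tfrac12\log\det(\Id+\tilde E).
\]
Its mean is $-\|\tilde E\|_F^2/4+o(1)=-|y|^2/2+o(1)$. Since $\|\tilde E(\Id+\tilde E)^{-1}-E\|_F\to0$, its centered part differs by $o_\P(1)$ from $(\xi^\top E\xi-\tr E)/2=y^\top U$. This proves \eqref{lan}. As $\|E\|_{op}\to0$, Lyapunov's theorem and the Cram\'er--Wold device give $U\stackrel d\to\mathcal N(0,\Id)$.

\emph{The estimator.} Now let $Z(y)=d\P_{\theta_y}/d\P_\theta$ and $Z^*(y)=\exp(y^\top U-|y|^2/2)$. Any fixed cube is eventually mapped into $\Theta_\eps$. Since $\I\asymp M_\theta$, bound \eqref{sobolev} and the compact embedding of $W^{1,k}$ into the continuous functions show that $Z^{1/(2k)}$ is tight on that cube. So is $(Z^*)^{1/(2k)}$. Hence \eqref{lan} implies $Z-Z^*\to0$ locally uniformly in probability. The maximizer $\hat y=\I^{1/2}(\hat\theta-\theta)$ is tight by Theorem \ref{th:risk}. It follows that $Z^*(\hat y)\ge Z^*(U)-o_\P(1)$, which forces $\hat y-U\stackrel p\to0$. This proves \eqref{clt}. The exponential tail bound gives convergence of moments.

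\emph{The information matrix.} Let $\theta'=\theta+x'$ with $Q_\theta(x')=O(1)$. Then $|h'|+|z'|\to0$ and $\|G_{\theta'}-G_\theta\|_{op}\to0$. For arbitrary $x$, Lemma \ref{lem:G}, \eqref{hsmall} and \eqref{pert}, applied to the terms of \eqref{Gdot}, give
\[
\|\dot G_{\theta'}[x]-\dot G_\theta[x]\|_F\le C\|A_x\|_F(|h'|+|z'|)+C|z|\,\|A_{x'}\|_F .
\]
By \eqref{diverge}, this is $o(Q_\theta(x)^{1/2})$ uniformly in $x$. Therefore
\begin{equation}\label{stable}
\I^{-1/2}\I(\theta')\I^{-1/2}\to\Id .
\end{equation}
Since $Q_\theta(\hat\theta-\theta)=O_\P(1)$, the claim for $\I(\hat\theta)$ follows.

\emph{Efficiency.} The H\'ajek--Le Cam theorem states that, under \eqref{lan}, the local asymptotic minimax risk is at least the minimax risk in the limit experiment $\mathcal N(y,\Id)$ (Ibragimov and Has'minskii, 1981, Section II.12). For $e^\top y$ with $|e|=1$ and quadratic loss, that risk is $1$. Passing to subsequences along which $\I^{-1/2}a/|\I^{-1/2}a|$ converges gives \eqref{minimax}. For bounded $y$, Le Cam's third lemma and \eqref{clt} show that $\I^{1/2}(\hat\theta-\theta_y)\stackrel d\to\mathcal N(0,\Id)$ under $\P_{\theta_y}$. Second moments converge by Theorem \ref{th:risk}(a) at $\theta_y$ and \eqref{stable}. Hence $\hat\theta$ attains equality.

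\emph{Necessity.} Along a subsequence, there are unit vectors $e\in\R^2$, depending on the design, with $e^\top J_{ij}e$ bounded. Fix all coordinates of $\theta$ except $u_{ij}$. Let $u_{ij}$ range over a disc $\mathcal D$ of radius $2b$ around its true value, with $b$ so small that the parameter stays in $\Theta_\eps$ and in the given neighborhood. The matrix $J_{ij}$ is constant on $\mathcal D$. For an estimator $\tilde u$, put $\pi(u)=\P_u(|\tilde u-u|\ge b/2)$. By \eqref{test}, $\pi(u)+\pi(u+be)$ is bounded away from zero on the concentric disc of radius $b$. So $\int_{\mathcal D}\pi(u)du$ does not tend to zero. By dominated convergence, $\tilde u$ is inconsistent at some point of $\mathcal D$.

\emph{The test.} The vector $V(\theta)^{-1/2}(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)$ is the image of $\hat y$ under a deterministic matrix with orthonormal rows, so it is asymptotically standard normal. By \eqref{stable}, $V(\theta)^{-1/2}V(\hat\theta)V(\theta)^{-1/2}\stackrel p\to\Id$. Finally, $V(\theta)\to0$ by \eqref{diverge}. These facts prove Corollary \ref{cor:test}.\hfill$\square$

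\subsection{Proof of Theorem \ref{th:refresh} and Corollary \ref{cor:refresh}}
By symmetry, assume $R=R_1$. Write $w=w_{\alpha,u}$ and $\gamma=\gamma_{\alpha,u}$. For $x\ne0$,
\begin{equation}\label{w2}
w''(x)=\alpha|x|^{\alpha-2}\big((\alpha-1)\rho+\zeta\sign x\big).
\end{equation}

\subsubsection*{The upper bound}
Let $|u|=1$, and let $\psi_k,F_k,\ell_k$ refer to $T_1$. By Lemma \ref{lem:basis} and \eqref{cs},
\[
u^\top Ju\le C\sum_{k=1}^{n_1}b_k^2,\qquad b_k=\sup\big\{\ell_k^{s_1}|\gamma(\psi_k,g)|:g\in\mathcal V_2,\ \|g\|_{s_2}\le1\big\}\le C.
\]
This gives the bound $Cn_1$, and $Cn_2$ follows in the same way. The indices $k\le N$ contribute at most $CN$. The others have $\ell_1/R\le\ell_k\le\ell_1/N$, so they occupy at most $C(1+\log_+(R/N))$ levels. It suffices to show that each level $m$ contributes at most $CN$.

At most $N$ coarse gaps of the level have a point of $T_2$ in their interior, since their left endpoints lie in $T_1$. The at most $2N$ indices in these gaps contribute at most $CN$. Every other tent of the level is positive only inside a connected component of $\R\setminus T_2$ that meets $T_1$. There are at most $N+1$ such components, as one sees by adjoining their left endpoints.

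Fix $g\in\mathcal V_2$ with $\|g\|_{s_2}\le1$. Put $\Phi(t)=-\frac12\int w(t'-t)dg(t')$ and $D(t)=\operatorname{dist}(t,T_2)$. Choose a smooth $\chi$ that vanishes near $0$ and equals $1$ outside $(-1,1)$, and let $\phi=(\chi w'')'$. By \eqref{w2}, $\|\phi\|_{L^1}+\|\phi'\|_{L^1}\le C$, so $\|\phi\|_{-s_2}\le C$. The measure $dg$ is carried by $T_2$. For $t\notin T_2$, homogeneity of $w''$ and integration by parts therefore give
\[
|\Phi''(t)|=\frac{D(t)^{\alpha-3}}2\Big|\int\phi\Big(\frac{t'-t}{D(t)}\Big)g(t')dt'\Big|\le CD(t)^{\alpha-3+1/2+s_2}=CD(t)^{H_1-2}.
\]
For one of the remaining tents, $\gamma(F_k',g)=\int\Phi\,dF_k'=\int F_k\Phi''dt$. If an outer node lies in $T_2$, this follows by shrinking the tent and using the continuity of $\Phi$. Since $\ell_kF_k\le\min(\ell_k,D)$ and $\|F_k'\|_0\ge\ell_k^{-1/2}$,
\[
b_k\le C2^{-mH_1}\int_{\{F_k>0\}}\min\big(2^m,D(t)\big)D(t)^{H_1-2}dt .
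\]
At any point at most two tents of the level are positive. Summing over the remaining indices gives
\[
\sum_kb_k\le C(N+1)\,2^{-mH_1}\int_0^\infty\min(2^m,x)\,x^{H_1-2}dx\le CN,
\]
because $\eps\le H_1\le1-\eps$. As $b_k^2\le Cb_k$, this proves \eqref{upper}.

\subsubsection*{The lower bound for both parameters}
For tents $F$ and $\tilde F$, put $[F,\tilde F]=\ell(F)^{1-H_1}\ell(\tilde F)^{1-H_2}\gamma(F',\tilde F')$. This quantity is invariant under common translations and dilations. Let $F_r$ be non-overlapping tents with nodes in $T_1$, and let $\tilde F_r$ be non-overlapping tents with nodes in $T_2$. By \eqref{bessel} and the Hilbert--Schmidt description of $J$,
\begin{equation}\label{tents}
u^\top Ju\ge c\sum_r[F_r,\tilde F_r]^2 .
\end{equation}
If the supports of $F$ and $\tilde F$ are disjoint, then $\gamma(F',\tilde F')=-\frac12\iint F(t)\tilde F(t')w^{(4)}(t'-t)\,dt\,dt'$. If they also lie in an interval of length one, \eqref{w2} yields
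\begin{equation}\label{apart}
|\gamma(F',\tilde F')|\ge c\,|(\alpha-1)\rho\pm\zeta|\int F\int\tilde F,
\end{equation}
with the plus sign when $F$ lies to the left of $\tilde F$.

Call an interval $W$ a \emph{$\kappa$-window} if it contains six subintervals at mutual distances at least $\kappa|W|$, each of which meets both $T_1$ and $T_2$.

\begin{lem}\label{lem:window}
If there are $k$ non-overlapping $\kappa$-windows, then $\lambda_{\min}(J)\ge c\kappa^{14}k$.
\end{lem}
\begin{proof}
Rescale a window to length one, and pick $x_i\in T_1$ and $y_i\in T_2$ in its $i$th subinterval from the left. Consider the three pairs of tents with nodes
\[
(x_1,x_2,x_3),(y_4,y_5,y_6);\qquad(x_4,x_5,x_6),(y_1,y_2,y_3);\qquad(x_1,x_2,x_4),(y_3,y_5,y_6).
\]
Let $\gamma_*$ be the largest of the three values $|\gamma(F',\tilde F')|$. Each tent has integral at least $\kappa$. By \eqref{apart}, the first two pairs give
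\[
|\alpha-1||\rho|+|\zeta|\le C\kappa^{-2}\gamma_* .
\]
The tents of the third pair overlap only on $[y_3,x_4]$, where both have constant slope of modulus at least one. So $|\langle F',\tilde F'\rangle_{L^2}|\ge\kappa$. On $[-1,1]$ we have $|w(x)-\rho|x||\le C(|\alpha-1||\rho|+|\zeta|)$. The kernel $\rho|x|$ produces the form $\rho\langle\cdot,\cdot\rangle_{L^2}$, and $dF'$ and $d\tilde F'$ have total variation at most $4/\kappa$. Hence
\[
\kappa|\rho|\le\gamma_*+C\kappa^{-2}\big(|\alpha-1||\rho|+|\zeta|\big)\le C\kappa^{-4}\gamma_* .
\]
Thus $\gamma_*\ge c\kappa^5|u|$, and one pair satisfies $|[F,\tilde F]|\ge c\kappa^7|u|$. Choose such a pair in each window and apply \eqref{tents}.
\end{proof}

Choose disjoint intervals $I_1<\dots<I_N$, where $I_r$ is the convex hull of points $x_r\in T_1$ and $y_r\in T_2$. An interval containing three of the $x_r$ contains a whole $I_r$, so it meets both designs. Put
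\[
q=\lceil e^{\sqrt L}\rceil,\qquad k=\lceil\sqrt L\rceil,\qquad N_0=q10^k+1 .
\]
We claim that the convex hull of any $N_0$ consecutive points $x_r$ contains a $(1/q)$-window.

Divide the hull into $q$ equal cells, divide each of these in the same way, and continue for $k$ generations. Since $q^k\ge e^L>R$, each final cell contains at most one $x_r$. Call a cell rich if it contains at least three. Suppose that no cell has more than ten rich children. The largest count $a_i$ in a cell $i$ generations above the last then satisfies $a_0\le1$ and $a_{i+1}\le10a_i+2q$. This gives $N_0\le10^k(1+2q/9)\le q10^k$, a contradiction. So some cell has eleven rich children. Taking every second one shows that it is a $(1/q)$-window.

There are therefore $\lfloor N/N_0\rfloor$ disjoint windows, and Lemma \ref{lem:window} gives $\lambda_{\min}(J)\ge cq^{-14}(N/N_0-1)$. Since $q^{14}N_0\le Ce^{(15+\log10)\sqrt L}\le Ce^{18\sqrt L}$, this proves \eqref{lower}.

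\subsubsection*{The lower bound for the correlation}
We show that, for every integer $\Lambda\ge8$,
\begin{equation}\label{rhobound}
u^\top Ju\ge\Big\lfloor\frac{cN}{\Lambda L}\Big\rfloor\big(c|\rho|-C\Lambda^{-\eps/2}|u|\big)_+^2 .
\end{equation}
Taking $u=(1,0)^\top$ and a large constant $\Lambda$ then gives \eqref{lowerrho}.

Let $\Delta$ be the smallest spacing of $T_1$. Assign to each of $I_2,\dots,I_{N-1}$ the smallest $\tau\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $|I_r|\le\tau$. Since $|I_r|\le R\Delta$, there are at most $2L$ classes. Among three intervals of one class, the points $x_r$ of the outer two are at least $\tau/2$ apart. Any $\lceil2L\rceil(8\Lambda+1)$ consecutive intervals include $8\Lambda+1$ of one class. The first, middle and last of these provide a tent $F$ with nodes in $T_1$ and $\ell=\ell(F)\ge\Lambda\tau$. They also provide a tent $\tilde F$ with nodes in $T_2$, each within $\tau$ of the corresponding node of $F$. In particular, $\ell(\tilde F)\asymp\ell$.

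Between corresponding nodes, a set of measure at most $3\tau$, we have $|F'-\tilde F'|\le C/\ell$. On the rest of a side of $F$ of length $a\ge\ell$, the difference is at most $C\tau/a^2$. Hence $\ell\|F'-\tilde F'\|_0^2\le C/\Lambda$. By \eqref{bessel}, $\ell^{s+1/2}\|F'-\tilde F'\|_s\le C$ for $s=\pm(1-\eps)/2$. Interpolating by H\"older's inequality, we get
\[
\ell^{s_2+1/2}\|F'-\tilde F'\|_{s_2}\le C\Lambda^{-\eps/2}.
\]
With $s=(s_1+s_2)/2$, formula \eqref{spec} gives $|\gamma(F',F')|\asymp|\rho|\,\|F'\|_s^2$. Moreover, $\|F'\|_s\ge\|F'\|_0^2/\|F'\|_{-s}\ge c\ell^{-s-1/2}$. Together with \eqref{cs}, these bounds yield $|[F,\tilde F]|\ge c|\rho|-C\Lambda^{-\eps/2}|u|$. Splitting $I_2,\dots,I_{N-1}$ into consecutive groups and applying \eqref{tents} proves \eqref{rhobound}.

\subsubsection*{The corollary}
In (a), $N_{ij}\le\min(n_i,n_j)+1$ implies \eqref{spacing}. By \eqref{upper} and \eqref{lower}, both eigenvalues of $J_{ij}$ are $N_{ij}^{1+o(1)}$. The claim follows from $\I\asymp M_\theta$. In (b), $z=\hat u_{ij}-u_{ij}$ is bounded, and $z^\top J_{ij}z=O_\P(1)$ by Theorem \ref{th:risk}. Bound \eqref{rhobound} then gives $|\hat\rho_{ij}-\rho_{ij}|\le C\Lambda^{-\eps/2}+o_\P(1)$ for every fixed $\Lambda$.\hfill$\square$

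\section{Proof of Propositions}
\subsection{Proof of Proposition \ref{pr:regular}}
The upper bound follows from \eqref{upper}. For the lower bound, take $\lfloor\nu/11\rfloor$ non-overlapping intervals of length $11/\nu$ in $[0,1]$, and cut each into eleven equal cells. For grids every cell meets both designs, so each interval is a $(1/11)$-window. Under Poisson sampling, the intervals are $(1/11)$-windows independently, each with probability at least $(1-e^{-1})^{12}$. Lemma \ref{lem:window} and the law of large numbers give the claim. In both cases $n_j\asymp\nu_j$ and all spacings exceed $\nu_j^{-3}$ with probability tending to one, which gives \eqref{spacing}.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:sessions}}
The integers $1,\dots,2b-1$ belong to both designs, and every interval that meets both contains one of them. So $N=2b-1$ and $R=Nm$, and the upper bound follows from \eqref{upper}.

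For each such integer $t$ and each $\tau=2^k/m\le1/8$ with $k\ge0$, take the tents with nodes $(t-4\tau,t-3\tau,t-2\tau)$ and $(t+2\tau,t+3\tau,t+4\tau)$. One has its nodes in $T_1$ and the other in $T_2$, and no two of all these tents overlap. By \eqref{apart} and scaling, each pair satisfies $|[F,\tilde F]|\ge c|(\alpha-1)\rho\pm\zeta|$, with the plus sign for odd $t$. Each sign occurs for at least $cN\log m$ pairs, so \eqref{tents} gives the lower bound.

If $\alpha=1$ and $u=(1,0)^\top$, then $\gamma(f,g)=\int fg$. On each of the $2b$ sessions, either all $f\in\mathcal V_1$ or all $g\in\mathcal V_2$ are constant. The form thus has rank at most $2b$, and Lemma \ref{lem:G} gives $J_{\rho\rho}\le CN$.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:sharp}}
For intervals $I,I'$ and $i,j\in\{1,2\}$, put
\[
g(I,I')=|I|^{-H_i}|I'|^{-H_j}\gamma_{H_i+H_j,u}(\mathbf 1_I,\mathbf 1_{I'}).
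\]
Since $\|\mathbf 1_I\|_s\le C|I|^{1/2-s}$, inequality \eqref{cs} with $s=s_i\pm\eps/2$ gives
\[
|g(I,I')|\le C|u|\min\big(|I|/|I'|,|I'|/|I|\big)^{\eps/2}.
\]
If the intervals have comparable lengths and distance $D\ge|I|$, then \eqref{w2} gives $|g(I,I')|\le C|u|(|I|/D)^{2\eps}$. Set $\kappa=N^{-4/\eps}$.

(a) For $N=2^q$, let
\[
T_1=T_2=\Big\{\sum_{r=0}^{q-1}e_r\kappa^r:\ e_r\in\{0,1\}\Big\}.
\]
This design has $N$ refresh times and $L\asymp q\log(1/\kappa)\asymp\log^2N$. Say that a gap has type $r$ if the digits of its endpoints first differ at position $r$. Its length then lies in $[\frac23\kappa^r,\kappa^r]$. Gaps of different types have length ratio at most $\frac32\kappa$. Distinct gaps of type $r$ are separated by a gap of smaller type, so their distance is at least $\frac23\kappa^{r-1}$. In both cases $|g(I,I')|\le C|u|\kappa^{\eps/2}=C|u|N^{-2}$.

The correlation matrix of the increments of each component is therefore within $C/N$ of the identity in Frobenius norm. For $u=(0,1)^\top$ the kernel $w$ is odd, so $g(I,I)=0$ as well. Standardizing the increments does not change \eqref{J}, and we obtain $J_{\zeta\zeta}\le CN^{-2}$. By Lemma \ref{lem:dist} and \eqref{aff}, the affinity between two parameters that differ only in $\zeta$ tends to one. Their total variation distance thus tends to zero.

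(b) Let $T_1=\{\kappa^{2r}:1\le r\le N\}$ and $T_2=\kappa T_1$. The points alternate, so there are $N$ refresh times, and $L\asymp N\log N$. Any two distinct gaps, from the same or from different components, have length ratio at most $2\kappa$. The argument of (a) gives $u^\top Ju\le CN^{-2}|u|^2$ for all $u$.\hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\noindent\hspace{-1.5em}Amblard, P.-O. and J.-F. Coeurjolly (2011). Identification of the multivariate fractional Brownian motion. \emph{IEEE Transactions on Signal Processing} 59, 5152--5168.

Amblard, P.-O., J.-F. Coeurjolly, F. Lavancier and A. Philippe (2013). Basic properties of the multivariate fractional Brownian motion. \emph{S\'eminaires et Congr\`es} 28, 65--87.

Barndorff-Nielsen, O.~E., P.~R. Hansen, A. Lunde and N. Shephard (2011). Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading. \emph{Journal of Econometrics} 162, 149--169.

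B\'egyn, A. (2005). Quadratic variations along irregular subdivisions for Gaussian processes. \emph{Electronic Journal of Probability} 10, 691--717.

Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.

Bibinger, M. (2011). Asymptotics of asynchronicity. arXiv:1106.4222.

Bibinger, M., J. Yu and C. Zhang (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985, version of August 2026.

Brouste, A. and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Annals of Statistics} 46, 2045--2061.

Chiba, K. (2017). Estimation of the lead-lag parameter between two stochastic processes driven by fractional Brownian motions. arXiv:1705.10466.

Cohen, S., F. Gamboa, C. Lacaux and J.-M. Loubes (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.

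Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Annals of Statistics} 17, 1749--1766.

Dahmen, W. (1996). Stability of multiscale transformations. \emph{Journal of Fourier Analysis and Applications} 2, 341--361.

Dugo, R., G. Giorgio and P. Pigato (2024). Multivariate rough volatility. arXiv:2412.14353, version of May 2026.

Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quantitative Finance} 18, 933--949.

Girardi, M. and W. Sweldens (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. \emph{Journal of Fourier Analysis and Applications} 3, 457--474.

Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. \emph{Technometrics} 60, 415--429.

Harbrecht, H., L. Herrmann, K. Kirchner and C. Schwab (2021). Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. arXiv:2103.04424.

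Hayashi, T. and N. Yoshida (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11, 359--379.

Ibragimov, I.~A. and R.~Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Lavancier, F., A. Philippe and D. Surgailis (2009). Covariance function of vector self-similar processes. \emph{Statistics \& Probability Letters} 79, 2415--2421.

Loh, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. \emph{Annals of Statistics} 43, 2766--2794.

Ogihara, T. (2015). Local asymptotic mixed normality property for nonsynchronously observed diffusion processes. \emph{Bernoulli} 21, 2024--2072.

Ogihara, T. and N. Yoshida (2014). Quasi-likelihood analysis for nonsynchronously observed diffusion processes. \emph{Stochastic Processes and their Applications} 124, 2954--3008.

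Sch\"afer, F., T.~J. Sullivan and H. Owhadi (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Modeling \& Simulation} 19, 688--730.
\par\endgroup
\end{document}
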